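# A SHORT PROOF OF ROCKAFELLAR'S MAXIMALITY THEOREMS FOR SADDLE-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $X$ is a real locally convex Hausdorff space with dual $X^*$. Recall that a multivalued mapping $T:X\to X^*$ is *monotone* if

$$\langle x_1-x_2,\,x_1^*-x_2^*\rangle\ge 0\quad\text{whenever } x_1^*\in T(x_1),\ x_2^*\in T(x_2), \tag{1.1}$$

and *maximal monotone* if, moreover, no pair can be added to its graph without violating (1.1).

Rockafellar [11] attached a monotone operator to every proper concave-convex function $K$ on a direct sum $X=Y\oplus Z$. He proved it maximal in two cases: when $K$ is finite and separately continuous (Theorem 2 below), and when $K$ is closed and $Y$, $Z$ are Banach spaces, at least one of them reflexive (Theorem 3 below). Our aim is to give short proofs of both theorems under their original hypotheses. We quote only textbook facts: the Fenchel–Moreau theorem, the subdifferential sum rule, the weak form of Ekeland's principle and, for a compactness assertion, the Alaoglu–Bourbaki theorem.

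The deeper result is Theorem 3. In [11] it is deduced from the correspondence between equivalence classes of closed saddle-functions and convex functions [10], together with the maximality of subdifferentials on Banach spaces [12]. We assume neither. We keep Rockafellar's idea of conjugating $K$ in one variable, but need only one implication from the correspondence, which we verify directly.

The main simplification is in the step that replaces [12]. That step has been shortened several times, notably by Simons [13], [14] and by Marques Alves and Svaiter [7]. The shortest versions known to us are those of Lassonde [6], Ivanov and Zlateva [5] and Răşcanu [9]. Each adds a quadratic penalty, constructs a family of approximate critical points, estimates the norms of subgradients to show that the family converges, and passes to the limit by lower semicontinuity or closedness of the graph. We use the penalty

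$$\varepsilon\,(\|v\|^2+\|v\|), \tag{1.2}$$

with the same $\varepsilon$ as in Ekeland's principle. The term $\varepsilon\|v\|$ cancels Ekeland's error term, so that a single Ekeland point is *exactly* the point sought. The approximating family, the subgradient estimates and the convergence argument all disappear. Penalties by the norm itself already occur in [13], but we have not seen this cancellation used before.

The proof of Theorem 2 in [11] relies on directional derivatives, weak\* separation and the joint continuity of finite saddle-functions on the plane. We replace these by one inequality along a segment. This is Minty's device [8], in the form familiar from the theory of monotone bifunctions [1], [4].

In §4, which the proofs do not use, we show by example that reflexivity cannot be deleted from Theorem 3.

**2. Saddle-functions.** We follow the terminology of [11]. A function $f:X\to[-\infty,+\infty]$ is *convex* if its epigraph is convex, and *proper* if $f>-\infty$ everywhere and $f\not\equiv+\infty$. We write $x^*\in\partial f(x)$ when $f(x')\ge f(x)+\langle x'-x,x^*\rangle$ for all $x'$. The *conjugate* of $f$ is

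$$f^*(x^*)=\sup_x\,\{\langle x,x^*\rangle-f(x)\}.$$

The *closed* convex functions are the proper lower semicontinuous ones and the two constants $\pm\infty$. The greatest closed convex minorant of a convex function $f$ is denoted by $\operatorname{cl}f$.

We shall use the following three facts. The first two are standard consequences of the separation theorem [16, §2.3 and Theorem 2.8.7]. The third is Ekeland's principle [2].

**(A)** If $f$ is convex, then $f^*=(\operatorname{cl}f)^*$ and $(\operatorname{cl}f)(x)=\sup_{x^*}\{\langle x,x^*\rangle-f^*(x^*)\}$. In particular, a proper lower semicontinuous convex function has a continuous affine minorant.

**(B)** If $f$ is proper and convex, $h$ is finite, continuous and convex, and $x$ minimizes $f+h$, then some $x^*\in\partial f(x)$ satisfies $-x^*\in\partial h(x)$.

**(C)** If $g$ is proper, lower semicontinuous and bounded below on a Banach space, and $\varepsilon>0$, then there is a point $w$ such that $g(w)\le g(v)+\varepsilon\|v-w\|$ for all $v$.

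From now on $X=Y\oplus Z$, with $Y$ and $Z$ locally convex Hausdorff spaces. We write $x=(y,z)$, $x^*=(y^*,z^*)$ and $\langle x,x^*\rangle=\langle y,y^*\rangle+\langle z,z^*\rangle$.

A *saddle-function* is a function $K:X\to[-\infty,+\infty]$ such that $-K(\cdot,z)$ and $K(y,\cdot)$ are convex for all $y$ and $z$. The set $\operatorname{dom}K$ consists of the points $(y,z)$ for which $K(\cdot,z)<+\infty$ and $K(y,\cdot)>-\infty$ everywhere, and $K$ is *proper* if this set is nonempty. The operator *associated with* $K$ is

$$T(y,z)=\partial[-K(\cdot,z)](y)\times\partial[K(y,\cdot)](z).$$

Thus $x^*\in T(x)$ means that

$$K(y',z)+\langle y'-y,y^*\rangle\le K(y,z)\le K(y,z')-\langle z'-z,z^*\rangle,\qquad\forall y'\in Y,\ \forall z'\in Z. \tag{2.1}$$

In particular, $0\in T(x)$ says that $x$ is a saddle-point of $K$. For completeness we include the elementary first theorem of [11], with essentially its original proof.

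**THEOREM 1.** *The operator $T$ associated with a proper saddle-function $K$ is monotone, and $T(x)=\emptyset$ for $x\notin\operatorname{dom}K$.*

**PROOF.** Let $x^*\in T(x)$. Choosing $(y',z')\in\operatorname{dom}K$ in (2.1) shows that $K(y,z)$ is finite, and then (2.1) gives $x\in\operatorname{dom}K$. Hence, if $x_i^*\in T(x_i)$ for $i=1,2$, the values $K(y_1,z_2)$ and $K(y_2,z_1)$ are finite, and (2.1) yields

$$\langle x_2-x_1,x_1^*\rangle\le K(y_1,z_2)-K(y_2,z_1)\le\langle x_2-x_1,x_2^*\rangle.$$

This gives (1.1). ∎

Let $\operatorname{cl}_2K$ be obtained by closing each convex function $K(y,\cdot)$, and $-\operatorname{cl}_1K$ by closing each convex function $-K(\cdot,z)$. The saddle-function $K$ is *closed* if $\operatorname{cl}_1K$ and $\operatorname{cl}_2K$ are saddle-functions and

$$\operatorname{cl}_2\operatorname{cl}_1K=\operatorname{cl}_2K,\qquad \operatorname{cl}_1\operatorname{cl}_2K=\operatorname{cl}_1K. \tag{2.2}$$

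**3. Maximality theorems.** To prove $T$ maximal, we must show that $x_0^*\in T(x_0)$ whenever $\langle x-x_0,x^*-x_0^*\rangle\ge0$ for all pairs $(x,x^*)$ in the graph of $T$. The saddle-function

$$(y,z)\mapsto K(y_0+y,\,z_0+z)+\langle y,y_0^*\rangle-\langle z,z_0^*\rangle$$

has the associated operator $T(x_0+\cdot)-x_0^*$. It is proper, finite or separately continuous if $K$ is. It is also closed if $K$ is, because closure commutes with translations and with the addition of continuous affine functions. In both theorems below, therefore, it suffices to assume

$$\langle x,x^*\rangle\ge0\quad\text{whenever } x^*\in T(x), \tag{3.1}$$

and to deduce that $0\in T(0)$.

**THEOREM 2.** *Let $Y$ and $Z$ be locally convex Hausdorff spaces, and let $K$ be a real-valued saddle-function on $Y\oplus Z$ which is continuous in each variable separately. Then the associated operator $T$ is maximal monotone, and every set $T(x)$ is nonempty, convex and weak\* compact.*

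**PROOF.** For fixed $x=(y,z)$, (2.1) says that $T(x)=\partial h(x)$, where $h(y',z')=K(y,z')-K(y',z)$ is finite, continuous and convex. This set is nonempty by (B), applied with $f$ equal to $0$ at $x$ and $+\infty$ elsewhere. It is convex and weak\* closed. It lies in the polar of the neighborhood $\{v\mid h(x+v)\le1\}$ of $0$, so it is weak\* compact by the Alaoglu–Bourbaki theorem.

Now assume (3.1). Given $x=(y,z)$ and $0<t<1$, choose $x^*\in T(tx)$. By (2.1) and (3.1),

$$K(ty,z)-K(y,tz)\ge(1-t)\langle x,x^*\rangle\ge0. \tag{3.2}$$

In each term on the left only one variable depends on $t$. Letting $t\downarrow0$, we obtain $K(y,0)\le K(0,z)$ for all $y$ and $z$. Hence $K(y,0)\le K(0,0)\le K(0,z)$, that is, $0\in T(0)$. ∎

When $K$ takes infinite values, $T(tx)$ may be empty, and points of the graph have to be produced by completeness. This is the role of the next lemma. Its statement is known (it is Proposition 1 of [5]); the proof is where the penalty (1.2) enters.

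**LEMMA.** *Let $f$ be a proper lower semicontinuous convex function on a Banach space. If $\langle w,w^*\rangle\ge0$ whenever $w^*\in\partial f(w)$, then $0\in\partial f(0)$.*

**PROOF.** Let $\varepsilon>0$. Since $f$ has a continuous affine minorant, $f+\varepsilon(\|\cdot\|^2+\|\cdot\|)$ is bounded below. By (C), there is a point $w$ which minimizes $f+h$, where

$$h(v)=\varepsilon\,(\|v\|^2+\|v\|+\|v-w\|).$$

By (B), some $w^*\in\partial f(w)$ satisfies $-w^*\in\partial h(w)$. Therefore

$$0\le\langle w,w^*\rangle\le h(0)-h(w)=-\varepsilon\|w\|^2, \tag{3.3}$$

and so $w=0$. Thus $f(0)\le f(v)+\varepsilon(\|v\|^2+2\|v\|)$ for every $v$. As $\varepsilon$ is arbitrary, $0$ minimizes $f$. ∎

**THEOREM 3.** *Let $Y$ and $Z$ be Banach spaces, at least one of them reflexive. Then the operator $T$ associated with any closed proper saddle-function $K$ on $Y\oplus Z$ is maximal monotone.*

**PROOF.** Passing if necessary to the saddle-function $(z,y)\mapsto-K(y,z)$, which only interchanges the coordinates of $T$, we may suppose that $Z$ is reflexive. The Banach space $W=Y\oplus Z^*$ then has dual $Y^*\oplus Z$. Consider the two partial conjugates

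$$F(y,z^*)=\sup_z\,\{\langle z,z^*\rangle-K(y,z)\},\qquad G(y^*,z)=\sup_y\,\{\langle y,y^*\rangle+K(y,z)\}. \tag{3.4}$$

By (2.2) and (A), we may replace $K$ by $\operatorname{cl}_1K$ in the first formula and by $\operatorname{cl}_2K$ in the second. The first replacement exhibits $F$ as a supremum of closed convex functions on $W$, so $F$ is convex and lower semicontinuous. The second gives $G=F^*$, because (A) says that

$$(\operatorname{cl}_2K)(y,z)=\sup_{z^*}\,\{\langle z,z^*\rangle-F(y,z^*)\}.$$

Since $K$ is proper, (3.4) shows that neither $F$ nor $F^*=G$ takes the value $-\infty$. Hence $F$ is proper.

Suppose that $(y^*,z)\in\partial F(y,z^*)$. Then $F(y,z^*)+G(y^*,z)=\langle y,y^*\rangle+\langle z,z^*\rangle$, with all terms finite. By (3.4), for all $y'$ and $z'$,

$$K(y',z)+\langle y'-y,y^*\rangle\le G(y^*,z)-\langle y,y^*\rangle=\langle z,z^*\rangle-F(y,z^*)\le K(y,z')-\langle z'-z,z^*\rangle.$$

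The choice $(y',z')=(y,z)$ identifies the middle value as $K(y,z)$, so this is (2.1). We have shown that

$$(y^*,z)\in\partial F(y,z^*)\ \Longrightarrow\ (y^*,z^*)\in T(y,z). \tag{3.5}$$

Now assume (3.1). The pairing is $\langle y,y^*\rangle+\langle z,z^*\rangle$ on both sides of (3.5), so $F$ satisfies the hypothesis of the Lemma. Thus $0\in\partial F(0)$, and (3.5) gives $0\in T(0)$. ∎

**4. A counterexample.** Reflexivity was used only to identify the dual of $W$, but it cannot be omitted. We exhibit a closed proper saddle-function on $\ell^1\oplus\ell^1$ whose operator has empty graph and so is not maximal. It is a sum of rescaled copies of the classical game in which the player who names the larger integer wins. We claim no priority for the example; for further study of subdifferentials of saddle-functions on Banach spaces, see [3] and [15].

Let $Y=Z=\ell^1(\mathbb N\times\mathbb N)$. Let $C$ be the closed convex set of nonnegative arrays $(y_{ni})$ such that $\sum_i y_{ni}=4^{-n}$ for every $n$. On $C\times C$ define

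$$K(y,z)=\sum_n 8^n\sum_{i,j}\operatorname{sgn}(i-j)\,y_{ni}\,z_{nj}. \tag{4.1}$$

The $n$th term is at most $2^{-n}$ in absolute value, so $K$ is continuous on $C\times C$ and affine in each variable there. Set $K(y,z)=+\infty$ if $y\in C$ and $z\notin C$, and $K(y,z)=-\infty$ if $y\notin C$.

Then $K$ is a saddle-function with $\operatorname{dom}K=C\times C$ and $\operatorname{cl}_2K=K$. The function $\operatorname{cl}_1K$ equals $K$ for $z\in C$ and $+\infty$ for $z\notin C$. It is a saddle-function, and $\operatorname{cl}_2\operatorname{cl}_1K=K$. Hence $K$ is closed and proper.

Suppose that $(y^*,z^*)\in T(y,z)$. By Theorem 1, $y$ and $z$ lie in $C$. Fix $n$, and form $y^k,z^k\in C$ from $y,z$ by moving the whole mass of the $n$th row to position $k$. By (2.1),

$$2^n\sum_i\operatorname{sgn}(k-i)\,(y_{ni}+z_{ni})=K(y^k,z)-K(y,z^k)\le2\cdot4^{-n}\,(\|y^*\|+\|z^*\|).$$

As $k\to\infty$, the sum over $i$ tends to $2\cdot4^{-n}$. Thus $2^n\le\|y^*\|+\|z^*\|$ for every $n$, which is impossible.
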